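\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}

\newcommand{\xm}{x^{\mathrm{mopt}}}
\newcommand{\xj}{x^{\mathrm{jopt}}}
\DeclareMathOperator{\cg}{cong}

\begin{document}

\title{A Short Proof of the Cseh--Dean Theorem on Unsplittable Stable
Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the unsplittable stable allocation problem, jobs of given sizes are
placed whole on machines of given capacities, and both sides have
strict preferences. We call an assignment stable if every machine that
a job would rather use is filled to capacity, or beyond, with jobs
that it ranks higher. For this notion of stability, Cseh and Dean
showed that a linear-time algorithm finds a feasible stable assignment
whenever there is one. In all cases, its output is machine-optimal and
has minimum total congestion among the ``relaxed'' stable assignments,
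in which a machine may be overfilled by its last job. We give a short,
self-contained proof of this theorem from one loop invariant and one
comparison between two assignments. The proof also shows that the
output has minimum total congestion among all stable unsplit
assignments, however far they overfill the machines.
\end{abstract}

\section{Introduction}

Let $G=(J\cup M,E)$ be a finite bipartite graph joining a set $J$ of
jobs to a set $M$ of machines. Job $j$ has a size $q(j)>0$, the same
on every machine, and machine $m$ has a capacity $q(m)\ge 0$. An
\emph{unsplit assignment} $x$ either places a job in full on one
adjacent machine or leaves it unassigned. Writing $x(m)$ for the total
size of the jobs on $m$, we define the \emph{size} and the \emph{total
congestion} of $x$ by
\[
 |x|=\sum_{m\in M}x(m),\qquad
 \cg(x)=\sum_{m\in M}\max\bigl(0,\,x(m)-q(m)\bigr).
\]
The assignment is \emph{feasible} if $\cg(x)=0$.

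When every vertex ranks its neighbors strictly, one asks for an
assignment that is also \emph{stable}. How hard this is depends on the
definition of stability. The version of McDermid and
Manlove~\cite{MM} is NP-hard. We use the version of Dean, Goemans and
Immorlica~\cite{DGI}, who compute a job-optimal stable solution in a
``relaxed'' model where one job may overfill each machine. The main
result of Cseh and Dean~\cite{CD} concerns the opposite extreme. If
the machines propose, then $O(|E|)$ steps produce a relaxed stable
solution that is best for the machines, worst for the jobs, and of
minimum size and total congestion among relaxed stable solutions. It
is feasible whenever some stable unsplit assignment is.

The proof in~\cite{CD} goes through the history of the algorithm
twice, each time deriving a contradiction from a first offending edge:
once for machine-optimality and once for job-pessimality. Feasibility
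is then treated by an argument about a pair of machines, and
congestion by a further argument that separates the saturated machines
from the rest.

In this note we keep the algorithm and shorten its analysis. The only
induction on optimality checks that \emph{no job is ever better off
during the algorithm than it is in an arbitrary stable assignment}
(Lemma~\ref{le:inv}). Its step looks at a single proposal, traces no
earlier rejections, and assumes no bound on the loads of the other
assignment. The remaining optimality statements make no reference to
the algorithm (Lemma~\ref{le:comp}). In particular, congestion is
total load minus used capacity, and when the jobs improve on a stable
assignment, the first cannot fall and the second cannot rise.
Feasibility is just the case of congestion zero. Because no load bound
is assumed, we obtain minimality among all stable unsplit assignments,
relaxed or not. The proof of the main theorem uses no outside result.

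\section{Background and Preliminaries}

\subsection{Stable Matching and Related Models}

{\bf Stable Marriage.} Proposal algorithms, and the idea of proving
their optimality by induction over the run, are due to Gale and
Shapley~\cite{GS}. Lemma~\ref{le:inv} is a form of that induction,
stated from the side that receives the proposals. The opposition of
interests between the two sides is also classical~\cite{Knuth}. In the
present model it appears in the first half of Theorem~3 of~\cite{CD},
where it is applied to the job-optimal solution. We use that argument
in Lemma~\ref{le:comp}(d), and the argument of \cite[Lemma~2]{CD} in
Lemma~\ref{le:comp}(b). Stating both for an arbitrary comparable pair
of assignments is what lets one invariant carry the whole theorem.

\smallskip\noindent
{\bf Choice Functions and Soft Capacities.} Extreme stable solutions
can also be obtained from fixed-point theorems for substitutable
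choice functions \cite{Fleiner,HM}. That route requires checking the
axioms and translating the notion of stability, and congestion must
still be treated afterwards. Our count of used capacity is similar in
spirit to the proof of the rural hospital theorem from the law of
aggregate demand in~\cite{HM}. Related models with soft capacities
include the budgets of Kawase and Iwasaki~\cite{KI} and the L-stable
score-limits of Bir\'o and Kiselgof~\cite{BK}, where a last group of
tied applicants may exceed a quota. For strong stability with ties,
Ranjan, Nasre and Nimbhorkar~\cite{RNN} minimize the total increase of
quotas by letting hospitals propose. Corollary~\ref{co:cap} is an
analogous statement for jobs with sizes.

\subsection{Unsplit Stable Assignments}

We write $x_j$ for the machine of job $j$ in $x$. An unassigned job
has $x_j=m_d$, where $m_d\notin M$ is a dummy that every job ranks
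last. The notation $m\preceq_j m'$ means that $m=m'$ or $j$ prefers
$m'$ to $m$. For two assignments, $x\preceq y$ means that
$x_j\preceq_j y_j$ for every job $j$.

For $jm\in E$, let $x(m,j)$ be the total size of the jobs that $x$
places on $m$ and that $m$ ranks strictly above $j$. We say that $m$
\emph{has room for $j$} in $x$ if $x(m,j)<q(m)$. An unsplit assignment
$x$ is
\begin{itemize}
\item \emph{stable} if $m\preceq_j x_j$ whenever $m$ has room for $j$
in $x$;
\item \emph{relaxed} if every machine has room in $x$ for each of its
own jobs.
\end{itemize}
These are the definitions of~\cite{CD}. The first says that a machine
which $j$ prefers to $x_j$ reaches its capacity with jobs better than
$j$. The second need only be checked for the worst job of each
nonempty machine, where it says that the load without that job is
strictly below capacity. The non-relaxed problem asks for an
assignment that is stable and feasible.

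Stability alone puts no upper bound on the loads. For instance,
sending every job to its first choice is always stable.

\section{Machine-Optimal Assignments and Total Congestion}

As in~\cite{CD}, machines compare assignments lexicographically:
$m$ \emph{prefers} $y$ to $x$ if, among the jobs placed on $m$ by
exactly one of the two, the one that $m$ ranks highest is placed there
by $y$. For the running time we assume that $G$ has no isolated
vertices, that preferences are given as ordered lists, and that
arithmetic operations and comparisons take constant time. Our goal is
the following.

\begin{theorem}\label{th:main}
For every instance with strict preferences, one can compute in
$O(|E|)$ time a relaxed stable unsplit assignment $\xm$ such that, for
every stable unsplit assignment $y$,
\begin{enumerate}
\item[(i)] $\xm\preceq y$ and $|\xm|\le|y|$;
\item[(ii)] $\cg(\xm)\le\cg(y)$;
\item[(iii)] if $y$ is relaxed, no machine prefers $y$ to $\xm$.
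\end{enumerate}
In particular, a feasible stable unsplit assignment exists if and only
if $\xm$ is feasible.
\end{theorem}

This contains everything that Theorems~1--4 and Lemma~1 of~\cite{CD}
assert about the machine-optimal solution. There, (i) and (ii) are
stated for relaxed $y$.

\subsection{The Machine-Proposing Algorithm}

Figure~\ref{fig:alg} shows the reversed Gale--Shapley algorithm
of~\cite{CD}, whose output we call $\xm$. At all times, each machine
has proposed to an initial segment of its list, and each job holds the
best proposal that it has received, if any.

\begin{figure}[ht]
\begin{algorithmic}[1]
\State $x_j:=m_d$ for every job $j$
\While{some $m\in M$ with $x(m)<q(m)$ has a neighbor it has not
proposed to}
  \State $m$ proposes to the best such neighbor $j$
  \State \textbf{if} $j$ prefers $m$ to $x_j$ \textbf{then} $x_j:=m$
\EndWhile
\end{algorithmic}
\caption{The machine-proposing algorithm.}\label{fig:alg}
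\end{figure}

\begin{claim}
The running time is $O(|E|)$.
\end{claim}

\begin{proof}
An edge carries at most one proposal. Store with each edge its rank on
the job's list, and with each machine its load and its position on its
own list. Keep the machines that satisfy the loop condition in a
doubly linked list. A proposal affects at most two machines, so it
takes constant time. \qed
\end{proof}

\begin{claim}
The output is relaxed and stable.
\end{claim}

\begin{proof}
When $m$ proposes to $j$, it has room for $j$, since $x(m)<q(m)$. Jobs
that join $m$ later rank below $j$, so this remains true. Hence the
output is relaxed.

If $j$ prefers $m$ to its final machine, then $m$ never proposed to
$j$. So all jobs on $m$ rank above $j$, and since the loop has ended,
\begin{equation}\label{eq:full}
 \xm(m,j)=\xm(m)\ge q(m).
\end{equation}
Hence the output is stable. \qed
\end{proof}

\begin{lemma}\label{le:inv}
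If $y$ is any stable unsplit assignment, then $x\preceq y$ throughout
the algorithm.
\end{lemma}

\begin{proof}
This holds at the start. Suppose that it holds when $m$ is about to
propose to $j$. Any job $k$ with $y_k=m$ that $m$ ranks above $j$ has
already had a proposal from $m$, so
\[
 m\preceq_k x_k\preceq_k y_k=m,
\]
that is, $x_k=m$. Summing over these jobs gives
$y(m,j)\le x(m)<q(m)$. Thus $m$ has room for $j$ in $y$, and the
stability of $y$ gives $m\preceq_j y_j$. So $x\preceq y$ still holds
after the proposal. \qed
\end{proof}

\subsection{Properties of Comparable Solutions}

\begin{lemma}\label{le:comp}
Let $x\preceq y$ be unsplit assignments, with $x$ stable. Then
\begin{enumerate}
\item[(a)] $|x|\le|y|$;
\item[(b)] $\min(x(m),q(m))\ge\min(y(m),q(m))$ for every $m\in M$;
\item[(c)] $\cg(x)\le\cg(y)$;
\item[(d)] if $y$ is relaxed, no machine prefers $y$ to $x$.
\end{enumerate}
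\end{lemma}

\begin{proof}
Every job assigned in $x$ is assigned in $y$, which gives (a). A job
$j$ with $y_j=m\ne x_j$ prefers $m$ to $x_j$. As $x$ is stable,
\begin{equation}\label{eq:new}
 y_j=m\ne x_j\quad\Longrightarrow\quad x(m,j)\ge q(m).
\end{equation}
So either $x(m)\ge q(m)$, or every job on $m$ in $y$ is also on $m$ in
$x$. Both cases give (b). Part (c) follows from (a), (b) and the
identity
\[
 \cg(z)=|z|-\sum_{m\in M}\min\bigl(z(m),q(m)\bigr),
\]
which holds for every assignment $z$.

For (d), suppose that $m$ prefers $y$ to $x$, and let $j$ be the job
that decides the comparison. Then $y_j=m\ne x_j$, and the two
assignments place the same jobs on $m$ above $j$. By~\eqref{eq:new},
$y(m,j)=x(m,j)\ge q(m)$, so $y$ is not relaxed. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
By the two claims, $\xm$ is relaxed, stable, and found in $O(|E|)$
time. Lemma~\ref{le:inv} gives $\xm\preceq y$, and
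Lemma~\ref{le:comp} then gives (i)--(iii). The last statement is (ii)
with $\cg(y)=0$. \qed
\end{proof}

The main theorem is now proved, and we turn to its by-products. The
first interprets the minimum congestion as the least extra capacity
needed to make the non-relaxed problem solvable.

\begin{corollary}\label{co:cap}
Among the machine capacities $q'\ge q$ under which a feasible stable
unsplit assignment exists, the minimum of $\sum_{m\in M}(q'(m)-q(m))$
is $\cg(\xm)$.
\end{corollary}

\begin{proof}
If $y$ is feasible and stable under $q'$, then it is stable under $q$,
because lowering capacities creates no room. Therefore
$\cg(\xm)\le\cg(y)\le\sum_m(q'(m)-q(m))$. Equality holds for
$q'(m)=\max(q(m),\xm(m))$. Under these capacities $\xm$ is feasible,
and it is stable by~\eqref{eq:full}. \qed
\end{proof}

\subsection{The Job-Optimal Solution and the ``Rural Hospital''
Property}

A relaxed stable assignment $\xj$ is \emph{job-optimal} if
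$y\preceq\xj$ for every relaxed stable $y$. Every instance has one, by
Dean, Goemans and Immorlica~\cite{DGI}; see \cite[Sections~2.2
and~3]{CD} for the strict-inequality form of the relaxed condition
used here. We need this fact only to speak of $\xj$ in the next
statement.

\begin{corollary}
Among relaxed stable unsplit assignments, $\xj$ is worst for every
machine and has maximum size and total congestion. Moreover, for every
such assignment $y$ and every machine $m$,
\[
 \min\bigl(\xj(m),q(m)\bigr)\le\min\bigl(y(m),q(m)\bigr)
 \le\min\bigl(\xm(m),q(m)\bigr).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{le:comp} to $y\preceq\xj$ and to $\xm\preceq y$. \qed
\end{proof}

Thus a machine that is below capacity in $\xm$ is below capacity in
every relaxed stable solution, and a machine that reaches its capacity
in $\xj$ reaches it in all of them. This recovers the rural hospital
variant \cite[Theorem~5]{CD}, together with the job-optimal halves of
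\cite[Theorems~1 and~3]{CD}.

\end{document}
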